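# The Critical Spacing for Change-Point Estimation in ρ-Mixing Object-valued Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiple changes in the marginal distribution of a ρ-mixing time series with values in a metric space of strong negative type. Zhang, Zhu and Shao (2026) treated a fixed number of changes, spaced proportionally to the sample size $n$. They located a change of size $\|\Delta\|$ within any distance of larger order than $\sqrt n/\|\Delta\|$. We give a self-normalized procedure, computed from pairwise distances, whose error has the optimal order $H=\max(1,\sigma^2/\|\Delta\|^2)$, where $\sigma$ is the noise level next to the change. It works under weaker assumptions and allows $n^{1-\epsilon}$ changes. We then determine how close the changes may be. Under ρ-mixing with no rate, the number of changes at spacing $\ell$ can be estimated consistently if and only if $\liminf\log(\ell/H)/\log(n/H)>0$. If the mixing coefficients decay like $r^{-a}$, the critical spacing for changes of fixed size is $2^{\sqrt{(2/a+o(1))\log_2 n}}$, with the exact constant $2/a$.

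## 1 Introduction

Distributions, networks and covariance matrices are often recorded over time. Such objects need not form a linear space, so methods for them should rely on distances alone. One basic task is to divide the series into periods with a constant marginal distribution.

For independent objects, Chen and Zhang (2015) used similarity graphs, Dubey and Müller (2020) used Fréchet means and variances, and Garreau and Arlot (2018) analyzed kernel segmentation. For ρ-mixing series, Zhang, Zhu and Shao (2026; ZZS, hereafter) combined self-normalization (Shao and Zhang, 2010) with wild binary segmentation (Fryzlewicz, 2014). Their Theorem 4 concerns the resulting WBS-SN algorithm. It assumes a fixed number of changes at spacing of order $n$, and bounds the $i$th error by any sequence of larger order than $\sqrt n/\|\Delta_i\|$. They leave a growing number of changes as an open problem. For a fixed number of Euclidean mean changes, Zhao, Jiang and Shao (2022) obtain a rate of the same kind and improve it by a CUSUM refinement.

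A growing number of changes has been treated in related models.

Kutta, Dette and Wang (2025) consider Banach space valued data satisfying a Hölderian invariance principle. Their threshold depends on the long-run covariance. With $r>2$ moments, their condition for changes of fixed size is a spacing of larger order than $n^{2/(r+2)}$. Polylogarithmic spacing is allowed under light tails.

Cai, Xu and Zhou (2026) consider distributional changes in high-dimensional vectors. They assume geometrically decaying dependence and polynomial spacing, calibrate by a bootstrap, and attain the parametric rate up to logarithms. Both papers allow nonstationarity between changes, which we do not.

Our goal is to find out what can be achieved under the dependence condition of ZZS.

* **Consistency and rates.** Theorem 2 covers the setting of their Theorem 4. It reduces the error to $O_p(\|\Delta_i\|^{-2})$ and allows $n^{1-\epsilon}$ changes. The noise may have a different law on each segment, and it may have infinite variance. No variance is estimated.
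* **A necessary and sufficient condition.** Theorem 3 characterizes, at every signal strength, the spacings for which the changes can be counted under ρ-mixing.
* **An exact constant.** Theorem 4 finds the critical spacing under polynomial ρ-mixing. For changes of fixed size, it lies above every power of $\log n$ and below every power of $n$.

We are not aware of earlier spacing thresholds for ρ-mixing series. They come from a deviation inequality in which the mixing coefficients multiply across scales, together with a process that attains it.

Section 2 introduces the model and the statistic. Section 3 gives the algorithm and its guarantees, Section 4 gives the thresholds, and Section 5 concludes. The proofs are in the supplement.

We write $\lg=\log_2$, and $\|\cdot\|$ for the norm of a separable real Hilbert space $\mathcal H$. Time intervals are sets of integers. The ρ-mixing coefficient of a stationary sequence at lag $r$ is the supremum of the correlations between square integrable functions of its terms with $t\le0$ and of its terms with $t\ge r$. Constants $C$ may change from line to line and never depend on $n$.

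## 2 Single Change Point Estimation

### 2.1 Preliminary Results

Let $X_1,\dots,X_n$ take values in a separable metric space $(\mathcal X,d)$ of strong negative type with at least two points. There is a map $\phi:\mathcal X\to\mathcal H$ with
$$d(x,x')=\|\phi(x)-\phi(x')\|^2,\tag{1}$$
and $P\mapsto\int\phi\,dP$ is injective on laws with a finite first moment (Lyons, 2013, Proposition 3.1). Put $Y_t=\phi(X_t)$. The change points are $k_1<\dots<k_{m_0}$, and $k_0=0$, $k_{m_0+1}=n$. The whole model may depend on $n$.

**Assumption 1.** For $0\le i\le m_0$ there is a strictly stationary, integrable, $\mathcal H$-valued sequence $\{Y^{(i)}_t\}_{t\in\mathbb Z}$ with mean $\mu_i$, such that $Y_t=Y^{(i)}_t$ for $k_i<t\le k_{i+1}$. Moreover, $\Delta_i=\mu_i-\mu_{i-1}\ne0$ for $i\ge1$.

**Assumption 2.** The ρ-mixing coefficients of all these sequences are bounded by a nonincreasing sequence $\rho(r)\to0$ that does not depend on $n$.

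Different segments may depend on each other arbitrarily. Our theorems use only (1), so they also apply to mean changes in Hilbert space valued data.

ZZS assume instead that $Y_t-\mathbb EY_t$ is stationary across the changes. This is a special case of Assumption 1, and it is natural for mean shifts in $\mathcal H$. For embedded objects, however, it leaves only deterministic data once a change is present.

**Proposition 1.** *Let $X,X'$ be random elements of $\mathcal X$ with finite first moments. If $\phi(X')$ has the law of $\phi(X)+\Delta$ for some $\Delta\neq0$, then $X$ and $X'$ are almost surely constant.*

The next result shows that a better rate requires a different estimator.

**Proposition 2.** *Let $X_t\in\{0,1\}$ be independent, with mean $(1-\Delta)/2$ up to $k_1=\lfloor n/2\rfloor$ and $(1+\Delta)/2$ afterwards. Suppose that $0<\Delta\le1/2$ and $n\Delta^2\to\infty$. For any thresholds, and any fixed values of its other parameters, WBS-SN satisfies*
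$$\lim_{c\downarrow0}\limsup_{n\to\infty}P\big(\hat m=1,\ |\hat k_1-k_1|\le c\sqrt n/\Delta\big)\le1/4 .$$

We measure the difficulty of the $i$th change by two numbers. The first is its spacing $\ell_i=\min(k_i-k_{i-1},k_{i+1}-k_i)$. For the second, fix $p\in(1,2]$ and let
$$\sigma_i^p=\max_{j\in\{i-1,i\}}\sup_{h\ge1}\frac1h\,\mathbb E\Big\|\sum_{t=1}^h(Y^{(j)}_t-\mu_j)\Big\|^p,\qquad H_i=\max\Big\{1,\Big(\frac{\sigma_i}{\|\Delta_i\|}\Big)^{p/(p-1)}\Big\}.$$
The main case is $p=2$. The procedure uses neither $p$ nor $\sigma_i$.

### 2.2 Testing and Estimation on a Window

For a block length $h$, let $A_j=h^{-1}\sum_{t=(j-1)h+1}^{jh}Y_t$. A *window* with center $c$ and $J$ blocks on each side has halves $L=(c-J,c]$ and $R=(c,c+J]$. It occupies the times $((c-J)h,(c+J)h]$. It *contains* $k_i$ if $(c-J)h<k_i<(c+J)h$.

Let $\mathrm{sg}(y)=y/\|y\|$, with $\mathrm{sg}(0)=0$. We normalize each difference of block means by its own length:
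$$U=\frac1{J^2}\sum_{j\in L}\sum_{l\in R}\mathrm{sg}(A_l-A_j),\qquad G=\|U\|.$$
The window is *flagged* if $G>1/2$. In that case we define
$$f(y)=\Big\langle \frac UG,\ \frac1J\sum_{j\in L}\mathrm{sg}(y-A_j)\Big\rangle,\qquad \hat k=h\cdot\operatorname*{arg\,max}_{c-J\le j\le c+J}\ \sum_{l=c-J+1}^j\Big\{\frac G2-f(A_l)\Big\}.\tag{2}$$
Ties are broken arbitrarily.

**Remark 1.** If $\sum a_s=\sum b_t=0$, then (1) gives
$$\Big\langle\sum a_sY_s,\sum b_tY_t\Big\rangle=-\frac12\sum a_sb_t\,d(X_s,X_t).$$
Hence $G$ and $\hat k$ depend only on the pairwise distances.

Spatial signs of single observations were used for change points by Jiang, Wang and Shao (2023) and by Wegner and Wendler (2022). Applying a robust statistic to block means is the median-of-means idea; see Minsker (2015).

## 3 Multiple Change Point Estimation: the Block-Sign Algorithm

From now on $h$ ranges over $1,2,4,\dots$ up to $n$. Choose integers $J_h\ge50$ such that $w_h=hJ_h$ is nondecreasing in $h$. Short windows are examined first, as in Baranowski, Chen and Fryzlewicz (2019) and Kutta, Dette and Wang (2025).

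**Algorithm 1.**

1. For each $h$, form the windows with $J=J_h$ that lie in $(0,n]$ and whose centers are multiples of $\lceil J_h/50\rceil$.
2. Visit the windows in order of increasing $h$. Accept a window if it is flagged and disjoint from all windows already accepted.
3. Return the number $\hat m$ of accepted windows and their estimates (2), ordered as $\hat k_1\le\dots\le\hat k_{\hat m}$.

We start with a finite-sample bound that needs no mixing condition. Let $A^{(i)}_j$ be the block means of $Y^{(i)}$, and let $\nu_{i,h}$ be their law. Define
$$\omega_h(N)=\max_i\sup_{B\text{ Borel}}P\Big(\Big|\frac1N\sum_{j=1}^N\mathbf 1\{A^{(i)}_j\in B\}-\nu_{i,h}(B)\Big|>\frac1{800}\Big),\qquad \pi_h(J)=\sum_{N\ge J}\frac{\omega_h(N)}N .$$

Let $h_i$ be the least power of two such that
$$\nu_{j,h_i}\{y:\|y-\mu_j\|>\|\Delta_i\|/4\}\le1/20\qquad\text{for } j=i-1,i.$$
At block length $h$, Markov's inequality bounds this probability by $4^p(H_i/h)^{p-1}$. Therefore
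$$h_i\le C_pH_i.\tag{3}$$

**Theorem 1.** *Under Assumption 1 there is an event $\Omega_n$ with*
$$P(\Omega_n^c)\le C\sum_h(n/w_h)\,\pi_h(J_h)$$
*on which every accepted window contains a change point. If $h_i\le n$ and $\ell_i\ge4w_{h_i}$, then on $\Omega_n$ exactly one accepted window contains $k_i$, and that window contains no other change point. Its estimate $\tilde k_i$ satisfies, for all integers $x\ge1$,*
$$P\big(\Omega_n\cap\{|\tilde k_i-k_i|>100xh_i\}\big)\le C\sum_{h\le h_i}\pi_h(xh_i/h).\tag{4}$$
*Here $C$ is an absolute constant.*

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Fix $\gamma\in(0,1)$ and take $J_h=\lceil K_n(n/h)^\gamma\rceil$, where $50\le K_n\to\infty$. Assume that*
$$\min_{1\le i\le m_0}\frac{\ell_i}{K_nH_i(n/H_i)^\gamma}\to\infty .\tag{5}$$
*Then $P(\Omega_n)\to1$. For all large $n$ we have $\hat m=m_0$ on $\Omega_n$, and*
$$P\big(\Omega_n\cap\{|\hat k_i-k_i|>xH_i\}\big)\le C_qx^{-q}\qquad(1\le i\le m_0,\ x>0,\ q\ge1).\tag{6}$$
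*In particular, $|\hat k_i-k_i|=O_p(H_i)$, and $\max_i|\hat k_i-k_i|/H_i=O_p(m_0^\epsilon)$ for every $\epsilon>0$.*

**Remark 2.** Theorem 4 of ZZS assumes stationary ρ-mixing noise with $2+\delta$ moments. It also assumes $\sum_r\alpha(r)^{\delta/(2+\delta)}<\infty$, where $\alpha(r)$ is the strong mixing coefficient between single observations. For centered $V,V'$, Dehling and Philipp (1982) give
$$|\mathbb E\langle V,V'\rangle|\le C\alpha(V,V')^{\delta/(2+\delta)}\|V\|_{L^{2+\delta}}\|V'\|_{L^{2+\delta}}.$$
Thus $\sigma_i=O(1)$ for $p=2$.

ZZS further assume that $\ell_i\asymp n$ and $\|\Delta_i\|\asymp n^{-\delta_i}$ with $0\le\delta_i<1/2$. Their threshold satisfies $K_n\to\infty$ and $K_n=o(n^{1/2-\delta_i})$ for all $i$. These conditions imply (5) with $\gamma=1/2$ and the same $K_n$.

In their setting, our error is therefore $O_p(n^{2\delta_i})$, whereas their bound is of larger order than $n^{1/2+\delta_i}$. Beyond that setting, a small $\gamma$ allows $n^{1-\epsilon}$ changes of fixed size.

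**Remark 3.** The order $H_i$ is optimal. Take independent Bernoulli data whose mean changes from $\theta\le1/4$ to $2\theta$, so that $H_1\asymp1/\theta$ for every $p$. Moving the change by $\lceil1/\theta\rceil$ gives a law at Kullback–Leibler divergence at most 3. Hence no estimator has error $o_p(H_1)$ under both laws.

## 4 The Critical Spacing

In this section $p=2$. Given sequences $H=H(n)$ and $\ell=\ell(n)$, let $\mathcal C(H,\ell)$ be the class of triangular arrays that satisfy Assumptions 1 and 2 with $H_i\le H$ and $\ell_i\ge\ell$ for all $i$. Arrays with no change are included.

We call $m_0$ *estimable* over a class if some estimator satisfies $P(\hat m=m_0)\to1$ for every array in the class. The estimator may depend on $H$ and $\ell$.

For independent Gaussian data, the ratio $\ell/H$ only has to grow logarithmically (Verzelen et al., 2023). Under ρ-mixing, the power in (5) is necessary.

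**Theorem 3.** *Let $H\ge48$, $n/H\to\infty$ and $1\le\ell\le n$. Then $m_0$ is estimable over $\mathcal C(H,\ell)$ if and only if*
$$\liminf_{n\to\infty}\frac{\log(\ell/H)}{\log(n/H)}>0 .$$
*When this condition holds, Algorithm 1 provides such an estimator.*

A rate of mixing lowers the threshold. For $c>0$, put
$$\Lambda_c(H)=2^{\sqrt{\lg^2H+c\lg n}}.$$

**Theorem 4.** *Fix $a>0$.*

*(i) Suppose that Assumptions 1 and 2 hold with $\rho(r)=O(r^{-a})$. Let $c>2/a$ and take $J_h=\lceil h^{-1}\Lambda_c(h)\log^3n\rceil$. If $\ell_i\ge\Lambda_c(H_i)\log^4n$ for all $i$, then all conclusions of Theorem 2 hold.*

*(ii) Let $0<c<2/a$, $48\le H=n^{o(1)}$ and $\ell\le\Lambda_c(H)$. Then $m_0$ is not estimable over the arrays in $\mathcal C(H,\ell)$ that satisfy Assumption 2 with $\rho(r)=r^{-a}$.*

**Remark 4.** If $\log H=o(\log n/\log\log n)$, the factor $\log^4n$ can be absorbed by an arbitrarily small increase of $c$. The threshold is then
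$$\lg^2\ell-\lg^2H=\Big(\frac2a+o(1)\Big)\lg n .$$
Both lower bounds use binary data, so they are not caused by heavy tails or by the geometry of $\mathcal X$.

## 5 Conclusion

Spatial signs of block means give a segmentation method that uses only distances and has the fixed threshold $1/2$. It locates each change at the optimal rate for its own noise level. Under ρ-mixing, it can be tuned to count the changes whenever any method can.

Our results are theoretical. The numerical constants have not been optimized, and we have not studied the choice of $J_h$ in small samples. Theorem 4(i) also uses a lower bound on $a$, and we do not know whether the exact constant can be reached without one.

## References

Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. *J. R. Stat. Soc. B* 81.

Cai, L., Xu, M. and Zhou, Z. (2026). Distributional change point analysis: high dimensionality, nonstationary dependence, and computational constraints. arXiv:2611.22422.

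Chen, H. and Zhang, N. (2015). Graph-based change-point detection. *Ann. Statist.* 43.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* 10.

Dubey, P. and Müller, H.-G. (2020). Fréchet change-point detection. *Ann. Statist.* 48.

Fryzlewicz, P. (2014). Wild binary segmentation for multiple change-point detection. *Ann. Statist.* 42.

Garreau, D. and Arlot, S. (2018). Consistent change-point detection with kernels. *Electron. J. Stat.* 12.

Gnettner, F., Yeon, H. and Kokoszka, P. (2026). Dimension-invariant uniform consistency of the empirical spatial distribution function and its associated spatial depth estimator. arXiv:2607.16092.

Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. *Theory Probab. Appl.* 20.

Jiang, F., Wang, R. and Shao, X. (2023). Robust inference for change points in high dimension. *J. Multivariate Anal.* 193.

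Kutta, T., Dette, H. and Wang, S. (2025). Multiscale change point detection for functional time series. arXiv:2511.06870.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.

Lyons, R. (2013). Distance covariance in metric spaces. *Ann. Probab.* 41.

Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli* 21.

Shao, Q.-M. (1995). Maximal inequalities for partial sums of ρ-mixing sequences. *Ann. Probab.* 23.

Shao, X. and Zhang, X. (2010). Testing for change points in time series. *J. Amer. Statist. Assoc.* 105.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* 51.

Wegner, L. and Wendler, M. (2022). Robust change-point detection for functional time series based on U-statistics and dependent wild bootstrap. arXiv:2206.01458.

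Zhang, Y., Zhu, C. and Shao, X. (2026). Change-point detection for object-valued time series. arXiv:2606.00858.

Zhao, Z., Jiang, F. and Shao, X. (2022). Segmenting time series via self-normalisation. *J. R. Stat. Soc. B* 84.

# Supplement

Appendix A proves the two propositions. Appendices B to E prove Theorems 1 to 4 in order. The probability space is taken to be complete, so the suprema below are measurable.

## A Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Suppose that $\phi(X)$ is not constant. Choose a ball $B$ of diameter less than $\|\Delta\|$ with $0<P(\phi(X)\in B)<1$. Let $P_1$ and $P_2$ be the laws of $X$ given $\phi(X)\in B$ and given $\phi(X)\notin B$. Define $P_1'$ and $P_2'$ in the same way from $X'$ and $B+\Delta$.

The embedded mean of $P_j'$ is that of $P_j$ plus $\Delta$. Injectivity therefore gives $(P_1+P_2')/2=(P_2+P_1')/2$. The left side gives $\phi^{-1}(B)$ mass at least $1/2$. The right side gives it mass zero, since $B\cap(B+\Delta)=\emptyset$. This is a contradiction. ∎

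**Proof of Proposition 2.** We first recall WBS-SN. It draws $M$ intervals with uniform endpoints and trims a fixed fraction from both ends of each. The remaining data, on $(s,e]$ say, are projected on the left trimmed sum minus the right trimmed sum. This gives scalars $Z_t$, and
$$T(k)=(e-s)^{-1/2}\sum_{s<t\le k}(Z_t-\bar Z).$$
The normalizer $V(k)$ is $(e-s)^{-2}$ times the sum of squared differences between the partial sum path of $Z$ and its linear interpolation at $s,k,e$. The first estimate maximizes $T(k)/\sqrt{V(k)}$ over all intervals and all $k$.

Condition on the intervals, and let $(\alpha_m,\beta_m)$ be the trimmed intervals rescaled to $[0,1]$. Almost surely no endpoint equals $1/2$. For large $n$, only intervals with $\alpha_m<1/2<\beta_m$ can produce the event in question. We restrict $m$ to these and may assume that there is one. For such intervals, with probability tending to one, $Z_t$ is a negative multiple of $X_t$.

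Put $\varsigma^2=(1-\Delta^2)/4$ and $k=k_1+\lfloor u\varsigma\sqrt n/\Delta\rfloor$ for $|u|\le1$. Then $k/n\to1/2$ uniformly in $u$. By Donsker's theorem, jointly in $m$ and uniformly in $u$,
$$\frac{\varsigma}{\sqrt n\Delta}\frac{T(k)}{\sqrt{V(k)}}\Rightarrow\frac{t_m}{\sqrt{v_m(u)}},\qquad v_m(u)=\int_{\alpha_m}^{1/2}(W_m-u_+e_m)^2+\int_{1/2}^{\beta_m}(W_m-u_-e_m)^2 .$$
Here $t_m>0$ is a constant and $u_\pm=\max(\pm u,0)$. The process $W_m$ is a common Brownian motion minus its interpolation at $\alpha_m,1/2,\beta_m$. The function $e_m$ interpolates the values $0,1,0$ at those points. The terms $u_\pm e_m$ come from the $|k-k_1|$ misassigned observations, whose mean shifts add up to $(|u|+o(1))\varsigma\sqrt n$.

Let $F(u)=\max_mt_m/\sqrt{v_m(u)}$, which is almost surely continuous. By the portmanteau theorem, the double limit, conditionally on the intervals, is at most $P\{F(0)=\max_{|u|\le1}F(u)\}$.

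Let $m^*$ be the first index attaining $F(0)$. On the last event, $v_{m^*}$ is minimal at zero. Hence both
$$\int_{\alpha_{m^*}}^{1/2}W_{m^*}e_{m^*}\le0\qquad\text{and}\qquad\int_{1/2}^{\beta_{m^*}}W_{m^*}e_{m^*}\le0 .$$
These integrals are almost surely nonzero. Negating the Brownian increments on one side of $1/2$ preserves the law and $m^*$, and changes the sign of exactly one integral. So the two inequalities hold together with probability $1/4$. Fatou's lemma removes the conditioning. ∎

## B Proof of Theorem 1

### B.1 A uniform bound for spatial signs

For a finite signed measure $\zeta$ on $\mathcal H$, let
$$\|\zeta\|_*=\sup_{z\in\mathcal H}\Big\|\int\mathrm{sg}(y-z)\,\zeta(dy)\Big\|.$$
Gnettner, Yeon and Kokoszka (2026) study dimension-free consistency of empirical measures in this seminorm. We need a tail bound that is valid under dependence.

**Lemma 1.** *Let $D_N=\|\sum_{j=1}^N(\delta_{A_j^{(i)}}-\nu_{i,h})\|_*$. Then*
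$$P(D_N>N/50\text{ for some }N\ge J)\le C\pi_h(J).$$
*The same holds for sums that start at any block and run forward or backward.*

*Proof.* Let $\zeta=N^{-1}\sum_{j\le N}\delta_{A^{(i)}_j}-\nu_{i,h}$ and $\epsilon=1/100$. First suppose that $\mathcal H$ has finite dimension. Let $g$ be an independent standard Gaussian vector, and put
$$K_g=\sup_t|\zeta\{y:\langle g,y\rangle\le t\}|\le1.$$

We have $\mathrm{sg}(y)=\sqrt{\pi/2}\,\mathbb E_g[g\,\mathrm{sign}\langle g,y\rangle]$. Also $|\int\mathrm{sign}\langle g,y-z\rangle\,\zeta(dy)|\le2K_g$ for every $z$. Pairing with a unit vector and applying the Cauchy–Schwarz inequality gives
$$\|\zeta\|_*^2\le2\pi\,\mathbb E_gK_g^2 .$$
Thus $\|\zeta\|_*>\epsilon$ implies $P_g(K_g>\epsilon/4)>\epsilon^2/11$.

For fixed $g$, bracket the half-lines by the open and closed half-lines at the quantiles of orders $1/800,\dots,799/800$. This gives $P(K_g>\epsilon/4)\le1600\,\omega_h(N)$. By Fubini's theorem and Markov's inequality,
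$$P(D_N>N/100)\le C\omega_h(N).\tag{B.1}$$

In infinite dimension, project on the first $r$ basis vectors. If $\|\zeta\|_*>\epsilon$, dominated convergence shows that the same inequality holds for the projected measure for all large $r$. Hence (B.1) follows from Fatou's lemma.

Finally, $|D_{N+1}-D_N|\le2$. So $D_N>N/50$ implies $D_{N'}>N'/100$ for all $N\le N'\le401N/400$. On the event of the lemma we thus have
$$\sum_{N'\ge J}\frac{\mathbf 1\{D_{N'}>N'/100\}}{N'}\ge\log\frac{401}{400}.$$
Take expectations and use (B.1). The other sums are covered by stationarity. ∎

### B.2 Detection

Write $\hat\nu_L$ and $\hat\nu_R$ for the following empirical laws on a window. The first is that of $\{A_j^{(i)}:j\in L\}$, where $i$ is the segment of the first time point of the window. The second is defined from $R$ and the segment of the last time point.

Let $\Omega_n$ be the event that, for every window, both are within $1/50$ of their population laws in $\|\cdot\|_*$. There are at most $50n/w_h$ windows with block length $h$. Lemma 1 therefore gives the stated bound on $P(\Omega_n^c)$. We work on $\Omega_n$ from here on.

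For probability measures, let $U(\nu,\nu')=\iint\mathrm{sg}(y'-y)\,\nu(dy)\nu'(dy')$. Then $U(\nu,\nu)=0$, and $U$ is 1-Lipschitz for $\|\cdot\|_*$ in each argument. A window containing no change point thus has $G\le2/50$ and is not flagged.

Now let $\ell_i\ge4w_{h_i}$, $h=h_i$ and $J=J_h$. Take the largest multiple $c$ of $\lceil J/50\rceil$ with $ch\le k_i$. The window with center $c$ contains $k_i$ and lies in $(k_{i-1},k_{i+1}]$. Its left half lies before the change. At most $\lceil J/50\rceil\le J/25$ blocks of its right half fail to lie after the change. Hence
$$\|U-U(\nu_{i-1,h},\nu_{i,h})\|\le\tfrac1{50}+\tfrac1{50}+\tfrac2{25}=0.12 .$$

Under $\nu_{i-1,h}\otimes\nu_{i,h}$, we have $\|y'-y-\Delta_i\|\le\|\Delta_i\|/2$ with probability at least $0.9$. In that case $\langle\mathrm{sg}(y'-y),\mathrm{sg}(\Delta_i)\rangle\ge\sqrt3/2$. It follows that
$$G\ge0.9\cdot\tfrac{\sqrt3}2-0.1-0.12>\tfrac12 .$$

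So this window is either accepted or meets an accepted window with block length at most $h_i$. Every change point in the latter is at distance less than $4w_{h_i}$ from $k_i$, and hence equals $k_i$. Since every accepted window contains a change point, $k_i$ is in either case the only change point of an accepted window with block length at most $h_i$. Disjointness gives uniqueness.

### B.3 Localization

Fix $h$ and an integer $x\ge1$. Let $j_-=\lfloor k_i/h\rfloor$ and $j_+=\lceil k_i/h\rceil$. Consider the sums of Lemma 1 that run backward from block $j_-$ for $Y^{(i-1)}$, and forward from block $j_++1$ for $Y^{(i)}$. Let $E(h,x)$ be the event that both satisfy $D_N\le N/50$ for all $N\ge x$. Then $P(E(h,x)^c)\le C\pi_h(x)$.

We claim that on $E(h,x)$, every flagged window with block length $h$ whose only change point is $k_i$ satisfies $|\hat k-k_i|\le100xh$. If $x>J/50$, this follows from the length of the window. So let $x\le J/50$. Then $D_N\le J/25$ for all $N\le2J$, for both sums.

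The function $f$ in (2) satisfies $|f|\le1$ and $|\int f\,d\zeta|\le\|\zeta\|_*$ for every $\zeta$. Its average is $0$ over $L$ and $G$ over $R$. Let $f_-=\int f\,d\nu_{i-1,h}$ and $f_+=\int f\,d\nu_{i,h}$.

Each half of the window consists of a run of blocks before the change, a run after it, and at most one further block. Each run is a difference of two of the sums above, so it contributes an error of at most $2J/25$. The further block contributes at most $2\le J/25$. Let $s\le t$ be the fractions of blocks of $L$ and of $R$ that lie after the change. We obtain
$$|(1-s)f_-+sf_+|\le\tfrac15,\qquad|(1-t)f_-+tf_+-G|\le\tfrac15 .$$
Since $G>1/2$, subtraction gives $f_+>f_-$. Therefore
$$f_-\le\tfrac15<\tfrac G2-\tfrac1{20},\qquad f_+\ge G-\tfrac15>\tfrac G2+\tfrac1{20}.$$

Write $\Sigma(j)$ for the sum maximized in (2). For $N\ge x$ and indices in the window,
$$\Sigma(j_-)-\Sigma(j_--N)\ge N\big(\tfrac1{20}-\tfrac1{50}\big)>0,\qquad \Sigma(j_+)-\Sigma(j_++N)\ge N\big(\tfrac1{20}-\tfrac1{50}\big)>0 .$$
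Every maximizer thus lies in $(j_--x,j_++x)$, which proves the claim.

Applying the claim on $\bigcap_{h\le h_i}E(h,xh_i/h)$ gives (4). ∎

## C Proof of Theorem 2

Fix $i$, $h$ and a Borel set $B$. Put $\xi_j=\mathbf 1\{A^{(i)}_j\in B\}-\nu_{i,h}(B)$ and $S_N=\sum_{j=1}^N\xi_j$. The mixing coefficient of $\{\xi_j\}$ at lag $r$ is at most $\rho((r-1)h+1)\le\rho(r)$.

The next bound is classical (Ibragimov, 1975; Shao, 1995). We include a proof to show that it is uniform in $i$, $h$ and $B$.

**Lemma 2.** *For every $q\ge2$, $\|S_N\|_{L^q}\le C_qN^{3/4}$, where $C_q$ depends only on $q$ and $\rho(\cdot)$.*

*Proof.* We use induction over $q=2,4,8,\dots$, and write $v_q=v_q(N)=\|S_N\|_{L^q}$. Let $V=S_N$ and $V'=S_{2N+r}-S_{N+r}$. For a large fixed $r$, we have $\mathbb E(V+V')^2\le\frac52v_2^2$.

For $q\ge4$, the definition of $\rho$ gives $\mathbb E|VV'|^{q/2}\le v_{q/2}^q+\rho(r)v_q^q$. The inequalities of Hölder and Young then give, for a large fixed $r$,
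$$\mathbb E(V+V')^q\le2v_q^q+2^{q+1}\{v_{q/2}^2+\rho(r)^{2/q}v_q^2\}v_q^{q-2}\le\tfrac52v_q^q+Cv_{q/2}^q .$$

For $N'\in\{2N,2N+1\}$ we have $|S_{N'}-V-V'|\le2r+1$. In both cases it follows that
$$v_q(N')\le\sqrt{5/2}\,v_q(N)+CN^{3/4}.$$
Since $\sqrt{5/2}<2^{3/4}$, induction on $N$ finishes the proof. ∎

By Lemma 2 and Markov's inequality, for every $q\ge1$,
$$\sup_h\pi_h(J)\le C_qJ^{-q}.\tag{C.1}$$
The lengths $w_h$ in Theorem 2 are nondecreasing, because $2\lceil y\rceil\ge\lceil2y\rceil$. Taking $q=2/\gamma$ gives
$$P(\Omega_n^c)\le CK_n^{-q}\sum_h h/n\to0.$$

By (3) and (5), for large $n$ every $i$ satisfies $8K_nn^\gamma h_i^{1-\gamma}\le\ell_i\le n$. Hence $h_i\le n$ and $4w_{h_i}\le\ell_i$. Theorem 1 now gives $\hat m=m_0$ and $\hat k_i=\tilde k_i$ on $\Omega_n$.

Finally, (3), (4) and (C.1) give (6). The bound on the maximum follows from (6) by a union bound. ∎

## D Proof of Theorem 3

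### D.1 A ρ-mixing process with long runs

Let $\tau_1\ge4$ and $\beta>0$. For real $x\ge1$, define
$$\tau(x)=\tau_1+\beta\lg x,\qquad \lambda(x)=\exp\Big\{-\int_1^x\tau(r)\frac{dr}r\Big\}=x^{-\tau_1-(\beta/2)\lg x}.$$
For the finite nonempty intervals $I\subset\mathbb Z$, let $\Pi(I)$ be independent Poisson variables with means $\lambda(|I|)$. Set $B_j=1$ if $j$ belongs to some $I$ with $\Pi(I)>0$, and $B_j=0$ otherwise. The sequence $\{B_j\}$ is stationary.

**Lemma 3.** *The mixing coefficients of $\{B_j\}$ satisfy $\rho_B(g)\le C\tau(g)2^{-\tau(g)}$ for all $g\ge1$. The constant depends only on an upper bound for $\beta$.*

*Proof. Step 1: reduction to linear statistics.* This step uses the Fock space structure of the Poisson process (Last and Penrose, 2017, Chapter 18).

For functions of intervals, let $\langle f,f'\rangle=\sum_If(I)f'(I)\lambda(|I|)$. Let $\mathcal K_-$ be the space of square summable functions that depend only on the trace $I\cap(-\infty,0]$ and vanish when this trace is empty. Define $\mathcal K_+$ in the same way from $I\cap[g,\infty)$. Let $\vartheta\le1$ be the norm of the product of the orthogonal projections on these two spaces. We show that $\rho_B(g)\le\vartheta$.

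The total counts of intervals with given nonempty traces on $(-\infty,0]$ are independent Poisson variables, and they determine $\{B_j\}_{j\le0}$. For $f\in\mathcal K_-$ supported on finitely many traces, put
$$\mathcal E(f)=\prod_Ie^{-f(I)\lambda(|I|)}\{1+f(I)\}^{\Pi(I)} .$$
By uniqueness of generating functions, these variables span a dense subspace of the square integrable functions of those counts. The same holds for $\mathcal K_+$.

Direct calculation gives $\mathbb E\,\mathcal E(f)=1$ and $\mathbb E\,\mathcal E(f)\mathcal E(f')=e^{\langle f,f'\rangle}$. For $F=\sum_jc_j\mathcal E(f_j)$, write $F_k=\sum_jc_jf_j^{\otimes k}$. Then
$$\operatorname{Cov}(F,F')=\sum_{k\ge1}\frac{\langle F_k,F'_k\rangle}{k!}.$$
If $F$ and $F'$ are built from $\mathcal K_-$ and $\mathcal K_+$ respectively, then $|\langle F_k,F_k'\rangle|\le\vartheta^k\|F_k\|\|F_k'\|$. The Cauchy–Schwarz inequality bounds their correlation by $\vartheta$.

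*Step 2: a bound on $\vartheta$.* Let $f_x$ be the value of $f\in\mathcal K_-$ at the trace $[1-x,0]$. Let $f'_y$ be the value of $f'\in\mathcal K_+$ at the trace $[g,g+y-1]$. With $\bar\lambda(x)=\sum_{k\ge x}\lambda(k)$, we have
$$\langle f,f'\rangle=\sum_{x,y\ge1}f_xf'_y\lambda(x+y+g-1),\qquad\|f\|^2\ge\sum_xf_x^2\bar\lambda(x),$$
and the same lower bound holds for $f'$.

There are at least $x/\tau(x)$ integers in $[x,x+x/\tau(x)]$. At each of them, $\lambda$ is at least $e^{-1-\beta}\lambda(x)$. Hence
$$\bar\lambda(x)\ge e^{-1-\beta}x\lambda(x)/\tau(x).\tag{D.1}$$

Let $x\le y$, $z=x+y+g-1$ and $m=z/2$. Then $x\le m$, $y\le2m$ and $xy\le m^2$. We have
$$\frac{\lambda(m)^2}{\lambda(x)\lambda(y)}=\frac{xy}{m^2}\exp\Big\{\int_m^y(\tau(r)-1)\frac{dr}r-\int_x^m(\tau(r)-1)\frac{dr}r\Big\}\le e^\beta\frac{xy}{m^2}.\tag{D.2}$$
Indeed, the exponent is nonpositive if $y\le m$. If $y>m$, replacing $x$ by $m^2/y$ can only increase it, and gives $\beta\lg(y/m)\log(y/m)\le\beta$.

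Also $\lambda(z)/\lambda(m)\le2^{\beta-\tau(z)}$, and $t2^{-t}$ decreases for $t\ge4$. Combining these facts with (D.1) and (D.2), and using symmetry in $x$ and $y$, we get
$$\frac{\lambda(x+y+g-1)}{\sqrt{\bar\lambda(x)\bar\lambda(y)}}\le\frac{C\tau(g)2^{-\tau(g)}}{x+y}\qquad(x,y\ge1).$$
By Hilbert's inequality, the matrix $(1/(x+y))_{x,y\ge1}$ has norm at most $\pi$. This proves the lemma. ∎

### D.2 Hiding a segment

**Lemma 4.** *Let $H\ge48$ and $\theta=48/H$. Let $\ell\ge1/\theta$ be an integer with $N=\lfloor n/\ell\rfloor-2\ge1$. There are laws $P_0,\dots,P_N$ satisfying Assumption 1 with the following properties.*

*(a) The law $P_0$ has no change. Each other $P_j$ has two changes, both with $H_i\le H$ and $\ell_i\ge\ell$.*

*(b) All segment processes have mixing coefficients at most $\mathbb E\rho_B(M_r+1)$ at lag $r$, where $M_r\sim\mathrm{Bin}(r-1,\theta)$.*

*(c) The total variation distance between $P_0$ and $N^{-1}\sum_{j\ge1}P_j$ is at most $(\ell\theta)^{-1}+\{N\lambda(2\ell\theta)\}^{-1/2}$.*

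*Proof.* Label two points of $\mathcal X$ by 0 and 1. Their distance does not affect $H_i$, so we may take $Y_t=X_t$.

Let $\chi_t$ be i.i.d. Bernoulli$(\theta)$ variables, independent of $\Pi$. Define $\Gamma_0=0$ and $\Gamma_t-\Gamma_{t-1}=\chi_t$. The process $X_t^0=\chi_tB_{\Gamma_t}$ is stationary, because $B$ is stationary and independent of $\chi$.

Under $P_0$ we observe $X^0$. Under $P_j$ we observe $\chi_t$ on $(j\ell,(j+1)\ell]$ and $X^0_t$ elsewhere.

(a) Let $c_g$ be the total intensity of the intervals containing both $0$ and $g$. Then
$$0\le\operatorname{Cov}(B_0,B_g)=e^{c_g-2c_0}-e^{-2c_0}\le c_g .$$
Since $\lambda(k)\le k^{-4}$, we have $\sum_{g\in\mathbb Z}c_g=\sum_kk^2\lambda(k)<2$ and $c_0\le\sum_kk^{-3}<\log4$.

Now $\sum_{t=1}^hX_t^0=\sum_{j=1}^{\Gamma_h}B_j$. Conditioning on $\Gamma_h$ bounds its variance by $3h\theta$. The variance of $\sum_{t=1}^h\chi_t$ is at most $h\theta$. The jumps have size $\theta e^{-c_0}\ge\theta/4$, so $H_i\le48/\theta=H$. The spacing condition holds by construction.

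(b) Only $X^0$ needs attention. Put $M_r=\Gamma_{r-1}$. The values $X^0_t$ with $t\le0$ are functions of $\{\chi_t\}_{t\le0}$ and $\{B_j\}_{j\le0}$. The values with $t\ge r$ are functions of $\{\chi_t\}_{t\ge r}$ and $\{B_{M_r+j}\}_{j\ge1}$.

Given $M_r$, the law of each of these two collections does not depend on $M_r$. The covariance of two functions of them is therefore the mean of their conditional covariance. Integrating out the two independent parts of $\chi$ does not increase variances. So the conditional correlation is at most $\rho_B(M_r+1)$ in absolute value.

(c) Given $\chi$, let $I_j=(\Gamma_{j\ell},\Gamma_{(j+1)\ell}]$. Call $j$ good if $1\le|I_j|\le2\ell\theta$. By Chebyshev's inequality, each $j$ fails to be good with probability at most $1/(\ell\theta)$.

For good $j$, the data under $P_j$ are obtained from the construction of $X^0$ by adding one to $\Pi(I_j)$. This operation has likelihood ratio $\Pi(I_j)/\lambda(|I_j|)$. Put
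$$\mathcal L=\frac1N\sum_{j\text{ good}}\frac{\Pi(I_j)}{\lambda(|I_j|)} .$$
Every event $E$ determined by the data satisfies $N^{-1}\sum_jP_j(E)\ge\mathbb E[\mathcal L\,\mathbf 1\{X^0\in E\}]$. The total variation distance is thus at most $\mathbb E|1-\mathcal L|$.

Given $\chi$, the mean of $\mathcal L$ is the fraction of good indices. Its variance is at most $1/\{N\lambda(2\ell\theta)\}$, because the good $I_j$ are distinct. This proves (c). ∎

Suppose that the bound in (c) tends to zero along a subsequence, and that $P_0(\hat m=0)\to1$. Then along that subsequence, $P_{j}(\hat m=2)\to0$ for some choice of $j=j(n)$. To prove that $m_0$ is not estimable, it therefore suffices to make the bound in (c) vanish and to verify the mixing condition. For the remaining values of $n$ we use i.i.d. data without a change.

### D.3 Completion of the proof

Put $T=n/H$. If the lower limit in Theorem 3 is positive, then $\ell/H\ge T^{2\gamma}$ eventually, for some $\gamma\in(0,1/2)$. Theorem 2 applies with $K_n=50+\log T$.

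Otherwise, pass to a subsequence on which $\ell/H\le T^{o(1)}$. Increase $\ell$ to $\lceil\max(\ell,H\log T)\rceil$, which only shrinks the class. Then $\kappa=2\ell\theta$ tends to infinity, $\kappa=T^{o(1)}$ and $N=T^{1-o(1)}$. Choose
$$\tau_1=\frac{\log T}{2\log\kappa}-1\to\infty,\qquad\beta=\frac1{\lg\kappa}.$$
Then $\lambda(\kappa)\ge T^{-1/2}$, so the bound in Lemma 4(c) tends to zero.

By Lemma 3, the bound in Lemma 4(b) tends to zero as $r\to\infty$ for each fixed $n$. It is also at most $C\tau_12^{-\tau_1}$ for all $r$, and this tends to zero as $n\to\infty$. Its supremum over $n$ therefore tends to zero as $r\to\infty$. Hence Assumption 2 holds. ∎

## E Proof of Theorem 4

### E.1 A sharp deviation inequality

**Lemma 5.** *Suppose that $\rho(r)=O(r^{-a})$, and let $0<a_0<a$. For large $n$, all $h\le n$ and all $N\ge\log^3n$,*
$$\omega_h(N)\le2^{-(a_0/2)\{\lg^2(hN)-\lg^2(h\log^2n)\}}.$$

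*Proof.* Take $\xi_j$ and $S_N$ as in Appendix C. Let $Q(N,s)$ be the probability that the sum of $\xi_j$ over some subinterval of $[1,N]$ is at least $s$. Put $s_0=\log^2n$.

*Step 1: a preliminary bound.* We show that for large $n$,
$$Q(N,s)\le(hs)^{-a}\qquad\text{if }s\ge s_0\text{ and }N\le4s^{8/7}.\tag{E.1}$$
For $k\le N$, Lemma 2 gives $P(S_k\ge s)\le C_qs^{-q/7}$.

For a second bound, let $\xi_j'=\mathbb E(\xi_j\mid\xi_l,\ l\le j-2)$. Then $\|\xi'_j\|_{L^2}\le Ch^{-a}$. The variables $\xi_j-\xi'_j$ are bounded martingale differences along the even indices, and also along the odd indices. The inequalities of Azuma and Chebyshev give
$$P(S_k\ge s)\le2e^{-s^2/(CN)}+Ch^{-2a}N^2/s^2\le Csh^{-2a}.$$
The last step uses $h\le n$ and $s^2/N\ge(\log n)^{12/7}/4$.

Take the geometric mean of the two bounds and sum over at most $N^2$ intervals. This yields $Q(N,s)\le C_qs^{3-q/14}h^{-a}$, and a large $q$ gives (E.1).

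*Step 2: splitting a large sum in two.* Let $C_1=11a+2$. Fix $\delta\in(0,1)$ such that $a'=a-C_1\delta>0$. Put
$$s_j=(2+\delta)^js_0,\qquad u_j=\log(hs_j),\qquad Q_j(N)=Q(N,s_j),\qquad g=\lfloor\delta s_j/2\rfloor.$$

Suppose that an interval $I\subset[1,N]$ has sum at least $s_{j+1}$. Let $t$ be the first multiple of $g$ for which the sum over $I\cap[1,t]$ reaches $s_j$. That sum is less than $s_j+g$. So the sum over $I\cap(t+g,N]$ is at least $s_j$.

For fixed $t$, we thus have one event on $[1,t]$ and one on $(t+g,N]$. Their probabilities are at most $Q_j(t)$ and $Q_j(N-t)$, and their correlation is at most $\rho(gh)$. Hence
$$Q_{j+1}(N)\le\frac Ng\{\rho(gh)+Q_j(N)\}\max_{0<t<N}\sqrt{Q_j(t)Q_j(N-t)} .$$
If $N\le s_{j+1}^{8/7}$, then $N\le4s_j^{8/7}$ and (E.1) applies. We obtain
$$Q_{j+1}(N)\le C_\delta\frac N{s_{j+1}}e^{-au_j}\max_{0<t<N}\sqrt{Q_j(t)Q_j(N-t)} .\tag{E.2}$$

*Step 3: iteration.* Let $\psi_j=a'\sum_{l<j}u_l$. We claim that for large $n$,
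$$Q_j(N)\le(N/s_j)^{C_1u_j}e^{-\psi_j}\qquad\text{for all }j\ge0,\ N\ge1.\tag{E.3}$$

If $N<s_j$, the left side is zero. If $j=0$ and $N\ge s_0$, the right side is at least one. The right side is also at least one if $N>s_j^{8/7}$, because
$$\psi_j\le aju_j\le C_1u_j(\log s_j)/7.$$

It remains to pass from $j$ to $j+1$ when $s_{j+1}\le N\le s_{j+1}^{8/7}$. Since $t(N-t)\le N^2/4$, the induction hypothesis bounds the maximum in (E.2) by
$$\Big(\frac N{2s_j}\Big)^{C_1u_j}e^{-\psi_j}\le\Big(\frac N{s_{j+1}}\Big)^{C_1u_j}e^{C_1\delta u_j/2-\psi_j}.$$
We have $C_1u_j+1\le C_1u_{j+1}$. For large $n$ we also have $C_\delta\le e^{C_1\delta u_j/2}$ for all $j$ and $h$. Substitution in (E.2) gives (E.3) for $j+1$.

*Step 4: conclusion.* Given $N\ge\log^3n$, take the largest $j$ with $s_j\le N/800$. Then $N/s_j\le2400$, and $j\to\infty$ as $n\to\infty$, uniformly in $h$ and $N$. Since $\psi_j=a'j(u_0+u_{j-1})/2$, we get $u_j=o(\psi_j)$ and
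$$\psi_j=(1+o(1))\frac{a'\{\log^2(hN)-u_0^2\}}{2\log(2+\delta)} .$$
By (E.3), $P(S_N>N/800)\le e^{-(1-o(1))\psi_j}$. The same argument applies to $-\xi_j$. Choosing $\delta$ so that $a'\log2/\log(2+\delta)>a_0$ proves the lemma. ∎

### E.2 Proof of part (i)

The function $\Lambda_c$ is nondecreasing and satisfies $\Lambda_c(H)\ge H$. Also $\Lambda_c(yH)\le y\Lambda_c(H)$ for $y\ge1$. Hence $w_h$ is nondecreasing. By (3), for large $n$ we have $h_i\le n$ and $4w_{h_i}\le\ell_i$ for all $i$.

For $N\ge J_h$, the definition of $J_h$ gives
$$\lg^2(hN)-\lg^2(h\log^2n)\ge c\lg n+\lg^2(N/J_h).$$
Lemma 5 with $a_0=2/c$ therefore yields $\omega_h(N)\le n^{-1}2^{-\lg^2(N/J_h)/c}$. Thus $\pi_h(J_h)\le C/n$, and
$$P(\Omega_n^c)\le C\sum_h1/w_h\le C/\log^3n\to0 .$$
The remaining conclusions follow from Theorem 1 and (C.1), as in Appendix C. ∎

### E.3 Proof of part (ii)

We may take $\ell=\lceil\Lambda_c(H)\rceil$. Since $H=n^{o(1)}$, we have $\ell=n^{o(1)}$ and $\ell/H\to\infty$. Apply Lemma 4 with
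$$\beta\in(a,2/c),\qquad\tau_1=\tau_*+\beta\lg(1/\theta),$$
where $\tau_*\ge4$ is a constant to be chosen.

We first check the mixing condition. Since $t2^{-t}\le C2^{-ta/\beta}$, Lemma 3 gives
$$\rho_B(g)\le C2^{-\tau_*a/\beta}(\theta/g)^a .$$
For an integer $k\ge a$, summing binomial probabilities gives
$$\mathbb E(M_r+1)^{-k}\le k!\,\mathbb E\prod_{l=1}^k(M_r+l)^{-1}\le k!\,(r\theta)^{-k}.$$
By Jensen's inequality, $\mathbb E(M_r+1)^{-a}\le C(r\theta)^{-a}$. For a large enough $\tau_*$, the bound in Lemma 4(b) is therefore at most $r^{-a}$ for all $r$.

Finally,
$$-\lg\lambda(2\ell\theta)=\tau_*\lg(2\ell\theta)+\frac\beta2\big\{\lg^2(2\ell)-\lg^2(H/48)\big\}=\Big(\frac{\beta c}2+o(1)\Big)\lg n .$$
Since $\beta c<2$ and $N=n^{1-o(1)}$, we get $N\lambda(2\ell\theta)\to\infty$. The bound in Lemma 4(c) tends to zero, so $m_0$ is not estimable. ∎
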